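# Generalization Analysis for the 0-1 Ranking Loss Using Integral Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel ranking algorithm is trained with a convex loss but judged by the pairs it misranks. We ask whether the eigenvalues $\lambda_i$ of the integral operator control the gap between its training and test misranking rates, with no margin term. We fix the regularization parameter and count pairs separated by a fixed amount, a restriction that no bound in eigenvalues alone can avoid.

For the hinge loss the answer is no, even under factorial decay. For the least squares loss it is yes, for every distribution. The gap is $\tilde O(n^{-1/2})$ under factorial decay. For compact feature sets with $\lambda_i=O(i^{-\alpha})$, $\alpha\ge5/2$, its worst-case order is $n^{-(\alpha-1)/(2\alpha-1)}$ up to logarithms. Under a nondegeneracy condition, we determine the worst-case order of the expected gap for every spectrum and obtain optimal fast-rate bounds.

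## Introduction

In ranking, a scoring function is learned from $n$ labeled instances and then used to order new ones. The usual measure of its quality is the fraction of misranked pairs. This fraction is hard to minimize, so kernel methods minimize a regularized hinge or least squares loss instead (Cortes, Mohri, and Rastogi 2007; Agarwal and Niyogi 2009).

Liu et al. (2017) proposed generalization bounds for these methods under algebraic and factorial eigenvalue decay. Their analysis needs a Lipschitz loss, and they list the 0-1 loss as an example. However, the 0-1 loss is discontinuous. It also ignores the scale of the scoring function, so a norm constraint does not reduce its complexity. A spectral bound for this loss must therefore use the particular function that the algorithm returns.

In this paper, we determine when such a bound holds. The table gives the worst-case order of the mean absolute gap on separated pairs. A tilde hides logarithms.

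| Training loss and distribution | $\lambda_i\le ci^{-\alpha}$ | $\lambda_i\le c/i!$ |
|---|---|---|
| Hinge, arbitrary | $\Theta(1)$ | $\Theta(1)$ |
| Least squares, arbitrary | $\tilde\Theta(n^{-\frac{\alpha-1}{2\alpha-1}})$ for $\alpha\ge\frac52$, compact features | $\tilde\Theta(n^{-1/2})$ |
| Least squares, noisy labels | $\Theta(n^{-\min\{\frac12,\,1-\frac1\alpha\}})$ for $\alpha\ne2$ | $\Theta(n^{-1/2})$ |

The contributions are:

1) A basic bound that reduces the gap to the eigenvalues and the probability of a near tie.
2) A distribution-free bound on near ties for least squares ranking.
3) Sharper bounds, including fast rates, for smooth losses under a nondegeneracy condition.
4) Matching lower bounds, and a counterexample for the hinge loss.

### Related Work

**Bounds for the 0-1 Loss.** General bounds on the misranking gap restrict the capacity of the class of orderings (Clémençon, Lugosi, and Vayatis 2008) or replace the training error by a margin error (Agarwal and Niyogi 2009; Rudin and Schapire 2009). Two older lines of work in classification are closer in spirit to ours. Devroye and Wagner (1979) bounded the error of leave-one-out estimates for potential function rules, using the fact that a vote is rarely close. Efron (1986) studied the optimism of the training error when the inputs are fixed and the labels are random.

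**Perturbation and Anti-Concentration.** Theorem 1 combines Gaussian perturbation (Langford and Shawe-Taylor 2002) with chained information bounds (Xu and Raginsky 2017; Asadi, Abbe, and Verdú 2018). Lemma 2(a) is a variant of the inequality of Erdős (1945). Lemma 2(b) is a non-polynomial relative of the quadratic Littlewood–Offord inequality (Meka, Nguyen, and Vu 2016; Kwan and Sauermann 2023), and its use of blocks is inspired by Kane (2014). Theorem 3 adapts the concentration approach to Stein's method (Chen and Shao 2007).

The next section fixes notation. We then prove the basic bound, derive the rates, and show that they are tight.

## Notations and Preliminaries

Let $S=\{z_i=(x_i,y_i)\}_{i=1}^n$, $n\ge4$, be an i.i.d. sample from a distribution $P$ on $\mathcal X\times[-1,1]$. Let $K$ be a measurable kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. Write $K_x=K(\cdot,x)$, and for a pair $(z,z')$ write $u=K_x-K_{x'}$.

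The integral operator $L_K=\mathbb E[K_x\otimes K_x]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $e_i$, which we may assume span $\mathcal H$. Let $\Pi_D$ be the projection onto the first $D$ of them, and let $T=\operatorname{Cov}(K_x)\preceq L_K$.

For a fixed $\lambda>0$, the regularized ranking algorithm returns the minimizer $f_S$ of
$$\mathcal J_S(f)=\frac1{n(n-1)}\sum_{i\ne j}\varphi\big(f(x_i)-f(x_j),y_i,y_j\big)+\lambda\|f\|^2 .$$
We consider the following losses:

- Hinge loss: $\varphi(t,y,y')=(|y-y'|-t\operatorname{sgn}(y-y'))_+$.
- Least squares loss: $\varphi(t,y,y')=(y-y'-t)^2$. This agrees with the version of Liu et al. (2017) when $y\ne y'$.
- Decreasing margin losses: $\varphi(t,y,y')=\mathbf 1\{y\ne y'\}\phi(t\operatorname{sgn}(y-y'))$, where $\phi\ge0$ is convex and $C^3$ with $\phi'<0$. The logistic and exponential losses are examples.

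A loss is *smooth* if it is nonnegative, convex and $C^3$ in $t$, satisfies $\varphi(t,y,y')=\varphi(-t,y',y)$, and is bounded together with its first three $t$-derivatives on bounded sets. The last two kinds are smooth.

For $\eta\ge0$, let $A_\eta=\{(z,z'):\|u\|>\eta,\ |y-y'|>\eta\}$. Let $\chi(t)$ equal $1,\frac12,0$ for $t<0$, $t=0$, $t>0$. The misranking loss is
$$\ell_f(z,z')=\mathbf 1_{A_\eta}(z,z')\,\chi\big(\operatorname{sgn}(y-y')\langle f,u\rangle\big).$$
Let $R(f)$ be its mean and $\hat R(f)$ its average over the training pairs. We study
$$\Delta=R(f_S)-\hat R(f_S).$$

Eigenvalues alone cannot control $\Delta$ when $\eta=0$. Take $K(x,x')=\tau\mathbf 1\{x=x'\}$ on $n^3$ equally likely points, with independent uniform labels. When the inputs are distinct, least squares makes $f_S(x_i)$ a positive multiple of $y_i-\bar y$. Hence $\Delta\to\frac12$ in probability, however small $\tau$ is. In general, passing from $\eta$ to $0$ adds at most $2\Pr(A_0\setminus A_\eta)$ to $\mathbb E|\Delta|$.

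The symbol $\lesssim$ hides constants that depend only on $\lambda,\varphi,\eta$ and the constants in the hypotheses.

## A Basic Generalization Bound

We compare $f_S$ with noisy copies of itself. A noisy copy reveals little about the sample, and it ranks a pair as $f_S$ does unless that pair is nearly tied.

**Definition 1.** A *profile* is a bounded positive sequence $s=(s_i)$. Put $s(u)=\sum_is_i\langle u,e_i\rangle^2$, and let $Z$ be an independent standard Gaussian variable. Consider the event
$$(z,z')\in A_\eta,\qquad|\langle f_S,u\rangle|\le\sqrt{s(u)}\,|Z| .$$
Let $\omega(s)$ be its probability for a fresh pair plus its probability for $(z,z')=(z_1,z_2)$. Let
$$I(s)=1+\sum_i\log\Big(1+\frac{\lambda_i}{ns_i}\Big).$$

Throughout, $S'$ denotes $S$ with $z_1$ replaced by an independent copy $z_1'$.

**Lemma 1.** *For a smooth loss, $\|f_S-f_{S'}\|\lesssim1/n$ always, and $\operatorname{Var}\langle f_S,v\rangle\lesssim\langle v,Tv\rangle/n$ for every $v\in\mathcal H$.*

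*Proof.* Since $\lambda\|f_S\|^2\le\mathcal J_S(0)\lesssim1$, all derivatives of $\varphi$ that occur are bounded. Strong convexity gives the usual stability estimate
$$2\lambda\|f_S-f_{S'}\|\le\|(\nabla\mathcal J_S-\nabla\mathcal J_{S'})(f_{S'})\|\lesssim1/n.$$
Let $\varphi'_{ij}$ be the derivative of the loss of the pair $(i,j)$ at $f_S$. Stationarity gives
$$2\lambda\langle f_S,v\rangle=-\frac1{n(n-1)}\sum_{i\ne j}\varphi'_{ij}\,(v(x_i)-v(x_j)).$$
Passing to $S'$ replaces $2(n-1)$ terms and changes every other $\varphi'_{ij}$ by $O(1/n)$. Since $\mathbb E(v(x)-v(x'))^2=2\langle v,Tv\rangle$, Minkowski's inequality gives $\mathbb E\langle f_S-f_{S'},v\rangle^2\lesssim\langle v,Tv\rangle/n^2$. The Efron–Stein inequality finishes the proof. □

**Theorem 1.** *For a smooth loss and profiles $s^0\le s^1\le\dots\le s^J$,*
$$\mathbb E|\Delta|\lesssim\omega(s^0)+\sum_{j<J}\sqrt{\frac{\omega(s^{j+1})I(s^j)}n}+\sum_{j\le J}\frac{I(s^j)}n+\sqrt{\frac{I(s^J)}n}.$$

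*Proof.* For a function $h(z,z')\in[-1,1]$, let $Ph$ be its mean and $Uh$ its average over the training pairs. Put $m=\lfloor n/2\rfloor$. Following Hoeffding (1963), write $Uh$ as an average, over permutations, of means of $m$ independent terms. Jensen's inequality and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give
$$\mathbb E\exp\big(t|Uh-Ph|-t^2Ph^2/m\big)\le2,\qquad0<t\le m.$$
Now let $h$ be random, with mutual information $\mathcal I$ with $S$. The Donsker–Varadhan inequality bounds the expected exponent by $\mathcal I+\log2$. Optimizing over $t$ yields
$$\mathbb E|Uh-Ph|\lesssim\sqrt{\mathbb E[Ph^2]\,(1+\mathcal I)/n}+(1+\mathcal I)/n.\tag1$$

Fix $d$, take independent Brownian motions $B_i$, and put $f_j=\Pi_df_S+\sum_{i\le d}B_i(s_i^j)e_i$. Then $S\to f_j\to f_{j+1}$ is a Markov chain. By the Gaussian channel bound and Lemma 1, the information between $S$ and $(f_j,\dots,f_J)$ is at most
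$$\tfrac12\sum_i\log\big(1+\operatorname{Var}\langle f_S,e_i\rangle/s_i^j\big)\lesssim I(s^j).$$
As $d\to\infty$, the probabilities that $\ell_{f_j}\ne\ell_{f_S}$ at a fresh pair and at a training pair sum to at most $\omega(s^j)+o(1)$. Write
$$\ell_{f_S}=(\ell_{f_S}-\ell_{f_0})+\sum_{j<J}(\ell_{f_j}-\ell_{f_{j+1}})+\ell_{f_J}.$$
The first term contributes at most $\omega(s^0)+o(1)$. Apply (1) to the others, use that $\omega$ is increasing, and let $d\to\infty$. □

## Tight Generalization Bounds

It remains to show that near ties are rare. We do this first for least squares with arbitrary labels, and then for nondegenerate smooth losses.

### Least Squares Ranking

A score difference can be insensitive, to first order, to every sample point, so we need a second-order inequality. For $F:\{0,1\}^N\to\mathbb R$, let $\partial_iF$ be the change in $F$ when bit $i$ goes from 0 to 1. Put $\psi(t)=\sqrt t\,\log^{3/2}(e+1/t)$.

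**Lemma 2.** *Let $F=F(\xi)$ with $\xi$ uniform on $\{0,1\}^N$.*

*(a) For $g>0$, $\varepsilon\ge0$, signs $\sigma_i$ and a nonempty set $V$ of coordinates,*
$$\Pr(|F|\le\varepsilon)\le\frac{2(1+\varepsilon/g)}{\sqrt{|V|}}+\max_{i\in V}\mathbb E\,(1-\sigma_i\partial_iF/g)_+ .$$

*(b) If $1\le\partial_i\partial_jF\le\Lambda$ for all $i\ne j$, then $\Pr(|F|\le\varepsilon)\le C_\Lambda\,\psi(\varepsilon/N)$ for all $\varepsilon\ge1$.*

*Proof.* (a) Let $G$ be $F$ clipped to $[-\varepsilon-g,\varepsilon+g]$. Pointwise,
$$\sigma_i\partial_iG\ge g\mathbf 1\{|F|\le\varepsilon\}-(g-\sigma_i\partial_iF)_+ .$$
Sum over $V$ and use
$$\sum_{i\in V}\sigma_i\mathbb E\,\partial_iG=2\,\mathbb E\Big[G\sum_{i\in V}\sigma_i(2\xi_i-1)\Big]\le2(\varepsilon+g)\sqrt{|V|}.$$

(b) We may assume $\varepsilon\le N$. Put $\kappa=\sqrt{\log(eN/\varepsilon)}$ and $k_*=\lfloor\log_2(N/\varepsilon)\rfloor$. Choose coordinate blocks $B_0\subseteq\dots\subseteq B_{k_*}$ of sizes $b_k=\lceil2^{k-k_*}N\rceil$, so that $b_0\asymp\varepsilon$. Put $g_k=\Lambda\kappa\sqrt{b_k}$.

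For $i\in B_k$, let $a_{k,i}$ be the conditional mean of $\partial_iF$ given the bits outside $B_k$. Call level $k$ *good* if $|a_{k,i}|\ge2g_k$ for at least half of the $i\in B_k$. We claim that
$$\Pr(\text{level $k$ is not good})\lesssim\kappa\sqrt{b_k/N}.$$
This is trivial if $b_k>N/2$. Otherwise, $a_{k,i}$ increases by at least 1 in each of at least $N/2$ bits. Part (a) then gives $\Pr(|a_{k,i}|\le2g_k)\lesssim g_k/\sqrt N$, and Markov's inequality proves the claim.

Let $E_k$ be the event that $k$ is the largest good level. It depends only on the bits outside $B_k$. Its probability is $O(\kappa\sqrt{b_k/N})$, by the claim for level $k+1$, or trivially if $k=k_*$.

Fix outside bits for which $E_k$ holds. If $|a_{k,i}|\ge2g_k$ and $\sigma_i=\operatorname{sgn}a_{k,i}$, McDiarmid's inequality gives
$$\mathbb E(1-\sigma_i\partial_iF/g_k)_+\le\frac1{g_k}\int_{g_k}^\infty e^{-2t^2/(\Lambda^2b_k)}\,dt\le e^{-2\kappa^2}\le\frac\varepsilon N.$$
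Apply (a) inside $B_k$, sum over $k$, and add the probability that level 0 is not good:
$$\Pr(|F|\le\varepsilon)\lesssim\sum_k\kappa\sqrt{\frac{b_k}N}\cdot\frac{1+\varepsilon/g_k}{\sqrt{b_k}}+\frac\varepsilon N+\kappa\sqrt{\frac\varepsilon N}\lesssim\kappa^3\sqrt{\frac\varepsilon N}.\qquad\square$$

Measure the distance between two examples by $\|K_x-K_{x'}\|+|y-y'|$.

**Lemma 3.** *For the least squares loss and $\eta>0$, there is $\rho=\rho(\lambda,\eta)>0$ with the following property. Fix $(z,z')\in A_\eta$. Suppose that $z$ and $z'$ lie in sets $B$ and $B'$, each of diameter at most $\rho$ and probability at least $p>0$. Then for all $\varepsilon\ge0$,*
$$\Pr\big(|\langle f_S,u\rangle|\le\varepsilon\mid z_1,z_2\big)\lesssim\psi\Big(\frac{n^{-1}+n\varepsilon}p\Big).$$

*Proof.* We may assume that $\varepsilon\le\eta/2\le1$ and that $np$ is large.

*Step 1: a smooth representation.* The identity $\sum_{i\ne j}(t_i-t_j)^2=2n\min_b\sum_i(t_i-b)^2$ shows that $f_S$ is ridge regression with a free intercept and parameter $\lambda'=\lambda(n-1)/(2n)$.

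Put $v_z=(K_x,1)\in\mathcal H\oplus\mathbb R$ and $\mu(z)=(v_z\otimes v_z,\,yv_z)$. Let $\mathcal M$ be the convex hull of the range of $\mu$, and let $\Pi$ be the projection onto $\mathcal H$. Define
$$\theta(V,b)=(V+\lambda'\Pi)^{-1}b,\qquad\Phi=\langle\theta,v_z-v_{z'}\rangle .$$
Then $\langle f_S,u\rangle=\Phi(n^{-1}\sum_i\mu(z_i))$. Since $t^2\le2(f(x)+t)^2+2\|f\|^2$, the operator $V+\lambda'\Pi$ lies between two positive constants on $\mathcal M$. Hence the first three derivatives of $\Phi$ are bounded on $\mathcal M$.

*Step 2: a differential identity.* Let dots denote derivatives in the direction $d=\mu(z)-\mu(z')$. Let $G$ be the $2\times2$ Gram matrix of $v_z,v_{z'}$ with respect to $(V+\lambda'\Pi)^{-1}$. Put $\Omega=\operatorname{diag}(1,-1)$ and
$$\mathbf r=\big(y-\langle\theta,v_z\rangle,\ y'-\langle\theta,v_{z'}\rangle\big)^\top .$$
Differentiation gives $\dot{\mathbf r}=-G\Omega\mathbf r$ and $\dot G=-G\Omega G$, so $\ddot{\mathbf r}=2(G\Omega)^2\mathbf r$. By the Cayley–Hamilton theorem,
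$$\tfrac12\ddot{\mathbf r}+\operatorname{tr}(G\Omega)\,\dot{\mathbf r}=(\det G)\,\mathbf r.$$
Subtracting the two coordinates gives
$$\tfrac12\ddot\Phi+\operatorname{tr}(G\Omega)\,\dot\Phi=(\det G)\,\big(\Phi-(y-y')\big).\tag2$$
The ordinary Gram determinant of $v_z,v_{z'}$ is at least $\|u\|^2$, so $\det G\gtrsim\eta^2$. Thus there is $c_0=c_0(\lambda,\eta)>0$ such that $\max\{|\dot\Phi|,|\ddot\Phi|\}\ge c_0$ at every point of $\mathcal M$ where $|\Phi|\le\eta/2$.

*Step 3: a cube inside the sample.* Take $\rho\le\min\{\eta,\frac12\}$, so that $B$ and $B'$ are disjoint. Generate each of $z_3,\dots,z_n$ as follows. With probability $2p$ it is *marked*, and a fair bit $\xi_i$ chooses between $a_i\sim P(\cdot\mid B)$ and $a_i'\sim P(\cdot\mid B')$. Otherwise it is drawn from the remaining part of $P$.

By Chebyshev's inequality, at least $N=\lfloor\rho np\rfloor$ points are marked, except with probability $O(1/(np))$. Condition on everything but the bits of the first $N$ marked points. Then
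$$\langle f_S,u\rangle=F(\xi)=\Phi\Big(\mu_0+\frac1n\sum_i\xi_id_i\Big),\qquad d_i=\mu(a_i)-\mu(a_i')=d+O(\rho).$$
As $\xi$ ranges over $[0,1]^N$, the argument stays in a subset of $\mathcal M$ of diameter $O(\rho)$.

Suppose that $|F|\le\varepsilon$ at some vertex, and that $\rho$ is small enough. By Step 2, either all the derivatives $D\Phi[d_i]$ or all the derivatives $D^2\Phi[d_i,d_j]$ have a common sign and modulus at least $c_0/2$ throughout this subset. Integrating, and changing the sign of $F$ if necessary, we obtain
$$\partial_iF\ge\frac{c_0}{2n}\ \text{ for all }i,\qquad\text{or}\qquad\frac{c_0}{2n^2}\le\partial_i\partial_jF\lesssim\frac1{n^2}\ \text{ for all }i\ne j.$$
In either case, Lemma 2 bounds the probability by $O\big(\psi((1+n^2\varepsilon)/N)\big)$. □

**Theorem 2.** *Consider the least squares loss with $\eta>0$ and any distribution $P$.*

*(i) If $\lambda_i\le c/i!$, then $\mathbb E|\Delta|\lesssim n^{-1/2}\log^{3/2}n$.*

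*(ii) If $\lambda_i\le ci^{-\alpha}$ with $\alpha\ge5/2$, and the features $K_x$ lie in a compact set, then*
$$\mathbb E|\Delta|\lesssim n^{-\frac{\alpha-1}{2\alpha-1}}\log^{5/2}n .$$
*The constant depends on the compact set only through its covering numbers.*

*(iii) If $\sum_ia_i<\infty$, then $\mathbb E|\Delta|\to0$ uniformly over all kernels and distributions with $\lambda_i\le a_i$.*

The compactness in (ii) holds for every continuous kernel on a compact domain.

*Proof.* Partition the examples into cells of diameter at most $\rho$. For a pair $(z,z')$, let $p$ be the smaller of the masses of their cells. Lemma 3 gives
$$\omega(s)\lesssim\log^{3/2}n\cdot\mathbb E\Big[p^{-1/2}\big(n^{-1/2}+(n^2s(u))^{1/4}\big)\Big].\tag3$$

(i) Let $D(x)$ be the least $D\ge0$ with $\|K_x-\Pi_DK_x\|\le\rho/4$. For $D\ge1$, Markov's inequality gives
$$\Pr(D(x)\ge D)\le16\rho^{-2}\sum_{i\ge D}\lambda_i.\tag4$$
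Split $\{D(x)=D\}$ into at most $C^{D+1}$ cells, on each of which $(\Pi_DK_x,y)$ varies by at most $\rho/2$. By the Cauchy–Schwarz inequality,
$$\mathbb Ep^{-1/2}\le2\sum_{\text{cells }B}\sqrt{P(B)}\lesssim\sum_D\sqrt{C^{D+1}/D!}\lesssim1 .$$
For $s_i=n^{-4}$, we get $\omega(s)\lesssim n^{-1/2}\log^{3/2}n$ and $I(s)\lesssim\log^2n$. Apply Theorem 1 with $J=0$.

(ii) Use a partition into $M<\infty$ cells, so that $\mathbb Ep^{-1}\le2M$. Put $D_*=\lceil n^{1/(2\alpha-1)}\rceil$. For $D_*\le D\le2\sqrt{nD_*}$, consider the profile
$$s_i=n^{-4}+\mathbf 1\{i>D\}\,D^{-\alpha}/n .$$
It satisfies $I(s)\lesssim D\log n$ and $\mathbb E[n^2s(u)]\lesssim n^{-2}+nD^{1-2\alpha}$. Applying the Cauchy–Schwarz and Jensen inequalities in (3), and using $\alpha\ge5/2$, we get
$$\omega(s)\lesssim\big(n^{-1/2}+(D_*/D)^{(2\alpha-1)/4}\big)\log^{3/2}n\lesssim(D_*/D)\log^{3/2}n .$$
Let $J$ be the least integer with $2^JD_*\ge\sqrt{nD_*}$, and let $s^j$ be the profile with $D=2^{J-j}D_*$. Theorem 1 then has $O(\log n)$ terms, each of order at most $\sqrt{D_*/n}\,\log^{3/2}n$.

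(iii) Use the partition from (i). By (4) and the count of cells, $\Pr(p<p_0)\to0$ uniformly as $p_0\to0$. Take $s_i=t^2/n^2$. Since $\min\{1,\psi(x)\}\lesssim x^{1/3}$, Lemma 3 gives
$$\omega(s)\lesssim\Pr(p<p_0)+\big((n^{-1}+t)/p_0\big)^{1/3}.$$
Moreover, $I(s)/n\le n^{-1}+\sum_in^{-1}\log(1+na_i/t^2)$, which tends to 0 by dominated convergence. Apply Theorem 1 with $J=0$. Let $n\to\infty$, then $t\to0$, and then $p_0\to0$. □

### Nondegenerate Smooth Losses

Let $f_\lambda$ minimize $\mathbb E\mathcal J_S$, and put $g(z)=\mathbb E_{z'}[\varphi'(\langle f_\lambda,u\rangle,y,y')\,u]$.

**Definition 2.** The problem is *nondegenerate*, with constant $\nu>0$, if $\operatorname{Var}\langle g(z),w\rangle\ge\nu\langle w,Tw\rangle$ for all $w\in\mathcal H$.

**Lemma 4.** *Nondegeneracy holds, with a constant independent of the kernel, in both of these cases:*

*(a) the least squares loss, with $\operatorname{Var}(y\mid x)$ bounded below by a positive constant;*

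*(b) a decreasing margin loss, with $y\in\{\pm1\}$ and a fixed $\pi=\Pr(y=1)\notin\{0,\frac12,1\}$.*

In case (b), the labels may be a deterministic function of the inputs.

*Proof.* Put $k=w-\mathbb Ew(x)$ and $\zeta=\langle g(z),w\rangle$, so that $\mathbb Ek^2=\langle w,Tw\rangle$.

(a) Here $\zeta$ equals $-2yk(x)$ plus a function of $x$. Hence $\operatorname{Var}\zeta\ge4\,\mathbb E[k^2\operatorname{Var}(y\mid x)]$.

(b) Here $\zeta=-y\,\mathbb E_{z'}[a(z,z')(k(x)-k(x'))]$, where $a=\mathbf 1\{y\ne y'\}|\phi'(y\langle f_\lambda,u\rangle)|$. The weight $a$ is symmetric, and $a\gtrsim\mathbf 1\{y\ne y'\}$. Therefore $\mathbb E[y\zeta]=0$ and
$$-\mathbb E[y\zeta k]=\tfrac12\mathbb E\big[a\,(k(x)-k(x'))^2\big]\gtrsim\pi(1-\pi)\,\mathbb Ek^2 .$$
By Cauchy–Schwarz, $\mathbb E\zeta^2\gtrsim\mathbb Ek^2$. Also,
$$(\mathbb E\zeta)^2=\big(\mathbb E[\zeta(1-y\,\mathbb Ey)]\big)^2\le\big(1-(\mathbb Ey)^2\big)\mathbb E\zeta^2 .$$
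Thus $\operatorname{Var}\zeta\ge(2\pi-1)^2\,\mathbb E\zeta^2$. □

Put $\delta_n=\big(1+n\langle u,Tu\rangle/\|u\|^2\big)^{-1/2}$ on $A_\eta$, and $\delta_n=0$ elsewhere. Define
$$\beta(n)=\sum_i\frac{\lambda_i}{\sqrt{1+n\lambda_i}},\qquad r(n)=\sum_i\frac{\lambda_i}{1+n\lambda_i}.$$

**Theorem 3.** *Suppose that the loss is smooth and the problem is nondegenerate. For all $\eta\ge0$ and $k>1$,*
$$|\mathbb E\Delta|\lesssim\mathbb E\delta_n,\qquad\mathbb ER(f_S)-\frac k{k-1}\,\mathbb E\hat R(f_S)\lesssim k\,\mathbb E\delta_n^2 .$$
*If $\eta>0$, then $\mathbb E\delta_n\lesssim\beta(n)$ and $\mathbb E\delta_n^2\lesssim r(n)$. If also $\lambda_i\le ci^{-\alpha}$ with $\alpha>1$ and $\alpha\ne2$, then*
$$\mathbb E|\Delta|\lesssim n^{-\min\{1/2,\;1-1/\alpha\}}.$$

The remainder $r(n)$ is $O(n^{-1+1/\alpha})$ under algebraic decay and $O(\log n/(n\log\log n))$ under factorial decay.

*Proof.* *Step 1: the effect of one example.* Let $H\succeq2\lambda$ be the Hessian of $\mathbb E\mathcal J_S$ at $f_\lambda$. We claim that
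$$f_S-f_{S'}=-\tfrac2nH^{-1}\big(g(z_1)-g(z_1')\big)+e,\qquad\mathbb E\big[\|e\|^2\mid z_1,z_1'\big]\lesssim n^{-3}.\tag5$$
Let $\tilde H$ be the average of $\nabla^2\mathcal J_S$ over the segment from $f_S$ to $f_{S'}$. Then
$$\tilde H(f_{S'}-f_S)=(\nabla\mathcal J_S-\nabla\mathcal J_{S'})(f_{S'}).$$
Condition on $z_1,z_1'$. Up to $O(1/n)$, both $\nabla\mathcal J_S(f_\lambda)$ and $\nabla^2\mathcal J_S(f_\lambda)-H$ are bounded centered U-statistics in a Hilbert space, the latter in the Hilbert–Schmidt norm. They are therefore $O(n^{-1/2})$ in $L^2$. The same follows for $f_S-f_\lambda$ by strong convexity, and for $\tilde H-H$ by the bound on $\varphi'''$.

The right-hand side above is $2/n$ times an average over $z_2,\dots,z_n$. Replace $f_{S'}$ by $f_\lambda$, and then the average by its mean. This gives $\frac2n(g(z_1)-g(z_1'))$, with an $L^2$ error of $O(n^{-3/2})$. Together with Lemma 1, this proves (5).

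*Step 2: the size of the fluctuations.* Fix $(z,z')\in A_\eta$. Put $v=\operatorname{sgn}(y-y')u/\|u\|$, $w=H^{-1}v$, $F=\langle f_S,v\rangle$ and $F'=\langle f_{S'},v\rangle$. Let
$$\xi_i=-\tfrac2n\langle g(z_i)-\mathbb Eg,w\rangle,\qquad W=\sum_i\xi_i,\qquad\sigma^2=\mathbb EW^2,$$
and define $\xi_1'$ in the same way from $z_1'$.

Write $H=2\lambda+H_0$, where $0\preceq H_0\preceq CT$. Then
$$\|T^{1/2}v\|\le2\lambda\|T^{1/2}w\|+\|H_0w\|\lesssim\|T^{1/2}w\| .$$
Nondegeneracy now gives $\sigma^2\gtrsim\langle v,Tv\rangle/n$. Choose $a\asymp1/n$ such that $|F-F'|\le a$ and $\mathbb E[\|e\|^2\mid z_1,z_1']\le a^2/n$.

*Step 3: near ties.* Let $Q(t)=\Pr(F\le t)$. We show that
$$d(t):=\sqrt{Q(t+a)}-\sqrt{Q(t)}\lesssim\delta_n\quad\text{for all }t.\tag6$$
If $\sigma=0$, then $\delta_n=1$ and there is nothing to prove.

Otherwise, put $G(x)=-\min\{5a,(t+3a-x)_+\}$ and $F_0=\mathbb E[F\mid z_2,\dots,z_n]$. Both $F$ and $F'$ are within $a$ of $F_0$. Hence $G(F)-G(F')=\vartheta\,(F-F')$ for some $\vartheta$ with
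$$\mathbf 1\{t-a\le F_0\le t+2a\}\le\vartheta\le\mathbf 1\{F_0\le t+4a\}.$$
The variable $F_0$ is independent of $(z_1,z_1')$. Exchangeability, (5) and the conditional Cauchy–Schwarz inequality give
$$\mathbb E[WG(F)]=\frac n2\,\mathbb E\big[\vartheta\,(\xi_1-\xi_1')(F-F')\big]\ge\sigma^2\big(Q(t+a)-Q(t)\big)-a\sigma\sqrt{Q(t+5a)} .$$
The left-hand side is at most $5a\sigma\sqrt{Q(t+3a)}$. With $d_*=\sup_td(t)\le1$, we obtain
$$d(t)\sqrt{Q(t+a)}\le Q(t+a)-Q(t)\le\frac{6a}\sigma\Big(\sqrt{Q(t+a)}+4d_*\Big).$$
Since $d(t)\le\sqrt{Q(t+a)}$, this implies $d(t)^2\le30ad_*/\sigma$. Hence $d_*\le\min\{1,30a/\sigma\}\lesssim\delta_n$, which is (6).

*Step 4: training and test pairs.* Let $\hat F$ be $F$ with $(z_1,z_2)$ replaced by $(z,z')$, so that $|\hat F-F|\le2a$. Both $q=\mathbb E\chi(F)$ and $\hat q=\mathbb E\chi(\hat F)$ lie in $[Q(-3a),Q(2a)]$. By (6), $|\sqrt q-\sqrt{\hat q}|\lesssim\delta_n$.

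Integrating $q$ and $\hat q$ over $A_\eta$ gives $\mathbb ER(f_S)$ and $\mathbb E\hat R(f_S)$, which proves the first inequality. Minkowski's inequality gives
$$\sqrt{\mathbb ER(f_S)}\le\sqrt{\mathbb E\hat R(f_S)}+C\sqrt{\mathbb E\delta_n^2}.$$
The second inequality follows from $(b+b')^2\le\frac k{k-1}b^2+kb'^2$.

*Step 5: eigenvalues.* For $m>0$ and $l\in\{1,2\}$, Jensen's inequality gives $\|u\|^2\delta_m^l\le\langle u,(1+mT)^{-l/2}u\rangle$. We have $\mathbb E[u\otimes u]=2T$, and the $i$th eigenvalue of $T$ is at most $\lambda_i$. Therefore
$$\eta^2\,\mathbb E\delta_m^l\le2\sum_i\lambda_i(1+m\lambda_i)^{-l/2}.$$

For the last claim, put $m_j=4^{-j}n$ and $s_i^j=1/(nm_j)$, stopping at the first $J$ with $m_J\le1$. By (6) and the bound $|\hat F-F|\le2a$,
$$\omega(s^j)\lesssim\mathbb E\min\{1,2^j\delta_n\}\lesssim\mathbb E\delta_{m_j}\lesssim\beta(m_j)\lesssim m_j^{-\min\{1/2,\,1-1/\alpha\}}.$$
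Also $I(s^j)\lesssim m_j^{1/\alpha}$. The sums in Theorem 1 are geometric. They give $O(n^{-1/2})$ for $\alpha>2$ and $O(n^{-1+1/\alpha})$ for $\alpha<2$. □

### Comparison with Related Work

The stability bound of Agarwal and Niyogi (2009), applied to a ramp of width $\gamma$, bounds the test error by the training *margin* error plus $O(1/(\gamma\sqrt n))$ at fixed $\lambda$. Later bounds for classification sharpen the dependence on the margin but still require one (Grønlund, Kamma, and Larsen 2020; Hanneke and Kontorovich 2026). Theorems 2 and 3 use the plain training error. Theorem 5 below shows that stability and eigenvalue decay alone cannot give such bounds.

Cui et al. (2022) derive spectral scaling laws for the classification error under Gaussian features. Lei and Shi (2023) bound the excess ranking risk of Gaussian kernel methods under noise conditions. Neither result is a bound on the gap between training and test error, and Theorem 2 needs neither kind of assumption.

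The fast-rate inequality in Theorem 3 has the factor $k/(k-1)$ that appears in Liu et al. (2017). For the 0-1 loss under algebraic decay, the correct remainder is $n^{-(\alpha-1)/\alpha}$. Theorem 4(b) shows that it cannot be improved to the $n^{-\alpha/(\alpha+1)}$ that they state for Lipschitz losses.

### Worst-Case Studies

We now test the bounds on explicit distributions. Each kernel is specified by its features, and the vectors $e_j$ are orthonormal.

**Theorem 4.** *Let $0<\eta\le\frac12$.*

*(a) Use the least squares loss, with $y$ uniform on $[-1,1]$ and independent of $x$. Then $\mathbb E\Delta\asymp\mathbb E\delta_n$ for every kernel and every input distribution. Every spectrum with $\sum_i\lambda_i\le\frac12$ is realized by an instance with $\mathbb E\Delta\asymp\beta(n)$.*

*(b) Use a decreasing margin loss, and let $a_i\ge0$ be nonincreasing with $\sum_ia_i\le\frac14$. For each $n$, some instance of Lemma 4(b) with $\pi=\frac14$ has $\lambda_i\le a_i$, $\hat R(f_S)=0$ and $\mathbb ER(f_S)\gtrsim\sum_i\min\{a_i,1/n\}$.*

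*(c) Use the least squares loss, and let $\alpha>1$. For each large $n$, some instance with $\lambda_i\le2^\alpha i^{-\alpha}$ has $\mathbb E\Delta\gtrsim n^{-(\alpha-1)/(2\alpha-1)}$. Its features lie in a compact set that does not depend on $n$.*

*Proof.* We begin with facts used in (a) and (c). Let $\hat\mu$ and $\hat T$ be the empirical mean and covariance of the features. For least squares,
$$\langle f_S,u\rangle=\sum_lc_ly_l,\qquad c_l=\tfrac1n\langle K_{x_l}-\hat\mu,w\rangle,\qquad w=(\hat T+\lambda')^{-1}u .$$
In both parts, the labels are symmetric given the inputs. A fresh pair in $A_\eta$ therefore costs $\frac12$ on average. So $\mathbb E\Delta$ is the expected *advantage* $\frac12\mathbf 1_{A_\eta}-\ell_{f_S}$ of the pair $(z_1,z_2)$.

If $X$ is a sum of independent centered uniform variables and $t>0$, then
$$\tfrac12-\mathbb E\chi(t+X)\ge\tfrac12\Pr(|X|<t)\gtrsim\min\big\{1,\,t/\sqrt{\operatorname{Var}X}\big\}.\tag7$$
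This follows from symmetry, unimodality and Chebyshev's inequality.

(a) Condition on the inputs and on $y_1-y_2$, with $(z_1,z_2)\in A_\eta$. Then $y_1+y_2$ is centered uniform. The signed score difference has the form $t+X$, with
$$t=\tfrac12(c_1-c_2)|y_1-y_2|\gtrsim\|u\|^2/n,\qquad\operatorname{Var}X\lesssim\sum_lc_l^2\lesssim\langle u,\hat Tu\rangle/n .$$
By (7), the conditional advantage is at least a constant times $(1+n\langle u,\hat Tu\rangle/\|u\|^2)^{-1/2}$. Given $x_1,x_2$, the mean of $n\langle u,\hat Tu\rangle$ is at most $n\langle u,Tu\rangle+8\|u\|^2$. Jensen's inequality gives $\mathbb E\Delta\gtrsim\mathbb E\delta_n$, and Theorem 3 gives the reverse bound.

For the second claim, let $K_x=e_i$ with probability $\lambda_i$, and $K_x=0$ otherwise. The pairs with features $e_i$ and $0$ have probability at least $\lambda_i$, and they satisfy $\|u\|=1$ and $\langle u,Tu\rangle\le\lambda_i$. Hence $\mathbb E\delta_n\gtrsim\beta(n)$.

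(b) Let $(K_x,y)$ equal $(0,-1)$ with probability $\frac34$, equal $(e_i,1)$ with probability $p_i=\min\{a_i,1/n\}$, and equal $(0,1)$ otherwise. The objective separates over the $e_i$. The coefficient of $e_i$ is positive if both $e_i$ and a negative example were observed, and it is zero if $e_i$ was not observed. Thus $\hat R(f_S)=0$ and
$$\mathbb ER(f_S)\ge\tfrac34\sum_ip_i(1-p_i)^n\gtrsim\sum_ip_i .$$

(c) Put $M=\lceil n^{1/(2\alpha-1)}\rceil$ and $\tau^2=M^{1-\alpha}$, so that $n\tau^4\asymp M$. There are two equally likely types, with all choices independent and uniform:

- *Noisy:* $K_x=\pm\tau e_j$ with $1\le j\le M$, and $y\in[-1,1]$.
- *Neutral:* $K_x=\pm e_0$ and $y=0$.

The eigenvalues are $\frac12$ and $M$ copies of $M^{-\alpha}/2$. The features lie in the compact set $\{te_j:j\ge0,\ t^2\le\max(j,1)^{1-\alpha}\}$. For large $n$, only pairs of different types belong to $A_\eta$. Fix such a pair, with $z_1$ noisy and $|y_1|>\eta$.

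The operator $\hat T+\hat\mu\otimes\hat\mu$ is diagonal. Replacing $\hat T$ by it changes $w$ by $O(\|\hat\mu\|^2)$. Let $w^\perp$ be the part of $w$ orthogonal to $e_0$. Then
$$nc_1\ge\tau^2/(1+\lambda')-O(\|\hat\mu\|),\qquad\|w^\perp\|\lesssim\tau+\|\hat\mu\|^2 .$$
We have $\mathbb E[n\|\hat\mu\|^2\mid z_1,z_2]\lesssim1$. By McDiarmid's inequality, $c_1\gtrsim\tau^2/n$ outside an event of probability $e^{-\Omega(M)}$. Outside that event, the advantage given the inputs and $y_1$ is nonnegative.

With probability bounded below, we also have $n\|\hat\mu\|^2\lesssim1$, and each index $j\ge1$ occurs $O(n/M)$ times. This follows from the Markov and Chernoff inequalities. In that case,
$$n^2\sum_{l\text{ noisy}}c_l^2\lesssim\frac nM\tau^2\|w^\perp\|^2+n\|\hat\mu\|^2\lesssim1 .$$
Apply (7) with $t=c_1|y_1|$. The advantage is at least of order $\tau^2$, so $\mathbb E\Delta\ge c'\tau^2-e^{-\Omega(M)}\gtrsim M^{1-\alpha}$. □

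**Remark 1.** For every $\alpha>1$, the rate in (c) is slower than the rate $\beta(n)$ of Theorem 3, so nondegeneracy cannot be dropped. The cause is the neutral items. They are pushed up and down equally by the other items, so their scores fluctuate at order $1/n$ instead of $1/\sqrt n$. This is too little to mask the influence of a training point on its own score.

**Theorem 5.** *Use the hinge loss with $\lambda<1/32$ and $0\le\eta\le\frac12$. There are instances, one for each $n$, with $\lambda_i\le1/i!$, such that $\hat R(f_S)=0$ and $R(f_S)=1/16$ with probability tending to 1.*

*Proof.* Let $(K_x,y)$ take each of the following forms with probability $\frac14$:
$$(0,-1),\qquad(e_1,1),\qquad(e_2,1),\qquad\big(\tfrac\sigma2(e_1-e_2)+\tau\zeta,\ 1\big).$$
Here $\sigma$ is a random sign. The vector $\zeta$ is independent of $\sigma$ and uniform on the unit sphere of an $n^3$-dimensional space orthogonal to $e_1,e_2$. The eigenvalues are $\frac38$, $\frac14$ and $n^3$ copies of $\tau^2/(4n^3)$. They satisfy $\lambda_i\le1/i!$ when $\tau>0$ is small enough.

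Let $N_0,N_1,N_2$ count the first three types, and let $V$ index the examples of the fourth. With $b=2N_0/(n(n-1))$, the objective is
$$b\sum_{i:y_i=1}(2-f(x_i))_++\lambda\|f\|^2 .$$
Consider
$$f=2e_1+2e_2+\frac{b\tau}{2\lambda}\sum_{i\in V}\zeta_i .$$
The second and third types sit at the kink of the hinge. For small $\tau$, the fourth type lies in its linear part. The subgradient condition for optimality therefore reduces to
$$4\lambda-\frac b2\sum_{i\in V}\sigma_i\in[0,bN_1],\qquad4\lambda+\frac b2\sum_{i\in V}\sigma_i\in[0,bN_2].$$
In probability, $bN_1$ and $bN_2$ tend to $\frac18$, and $b\sum_{i\in V}\sigma_i$ tends to 0. Hence $f_S=f$ with probability tending to 1.

The score of an example of the fourth type is a positive multiple of $\langle\zeta,\sum_{i\in V}\zeta_i\rangle$. For a training example, this has mean 1 and variance at most $n^{-2}$. So all these scores are positive with probability at least $1-1/n$, and then $\hat R(f_S)=0$.

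For a fresh example of the fourth type, the score is negative with probability $\frac12$. Pairs made of the first and fourth types have probability $\frac18$, so $R(f_S)=\frac1{16}$. □

## Conclusion

The eigenvalues of the integral operator control the misranking gap of least squares ranking on separated pairs, for every distribution and without a margin term. They do not control it for the hinge loss. Under algebraic decay, the worst-case least squares rate is polynomially slower than $n^{-1/2}$, and label noise improves it.

Our bounds hold in the mean, and we have not optimized their dependence on $\lambda$ and $\eta$. For $\alpha<5/2$, or without compactness, we prove uniform convergence and a lower bound, but the exact distribution-free exponent remains open.
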